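# A Fully Polynomial Approximation Scheme for Single-Resource Dynamic Pricing with Exponential-Type Demand Curves and Arbitrarily Correlated Forecasts

Claude

*Autonomous unpublished manuscript*

We study the pricing of a fixed stock over $T$ periods when the demand curves are driven by an arbitrary exogenous information process, available only through a conditional simulator. We assume that the curves are of exponential type: the logarithm of the optimal sale probability falls with the unit cost at a rate between $1$ and a constant $\kappa$. This covers exponential and logit demand with random parameters in fixed ranges and with unrestricted arrival probabilities. We construct a policy whose expected revenue over the whole horizon is within $\delta$ of optimal. Its running time is polynomial in $T$ and $1/\delta$ for every initial inventory, with an exponent that depends only on $\kappa$. For posted prices, this gives a regret ratio of $1+\epsilon$ against a clairvoyant who knows all valuations. We also show that every policy that uses only the conditional law of future demand, as the regret-parity policy of Zhang, Shi, Qin and Hua does, has an unbounded regret ratio in this problem.

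*Key words:* approximation schemes; dynamic pricing; revenue management; regret minimization; correlated demand; multilevel simulation

## 1. Introduction

A firm has $M$ units to sell in $T$ periods. In each period it observes new information, sets a price, and sells at most one unit. The information determines the current demand curve and changes the forecast of all later ones. It may contain past arrivals, weather or economic signals, and it need not be Markovian. This is a discrete-time version of the model of Gallego and van Ryzin [6] with evolving forecasts. The state of its dynamic program is the entire history, so the program has exponential size.

Zhang, Shi, Qin and Hua [19] studied admission control under the same kind of information process. They judged a policy by its *regret ratio*, which is its expected shortfall from a clairvoyant divided by that of an optimal policy. They obtained a ratio of 2 for two fare classes, and left open whether a worst-case guarantee is possible when the firm sets prices. We answer this question for demand curves of exponential type. For such curves, the optimal policy itself can be matched to any accuracy in polynomial time.

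### 1.1. Main Results and Contributions

First, under Assumption 1 below, we give a policy that loses at most $\delta\min\{1,V^*\}$ relative to the optimal expected revenue $V^*$. It takes $(2T/\delta)^{A}$ steps, where $A$ depends only on $\kappa$ (Theorem 1). The bound holds for every inventory level and every correlation structure. For posted prices it gives a regret ratio of $1+\epsilon$, with no additive term, against the clairvoyant who knows all valuations. If overbooking is allowed at a fixed penalty, the additive guarantee extends to other smooth curves, including linear ones whose choke price stays above the penalty (Theorem 2).

Second, we show that the approach of [19] cannot give a constant ratio. A policy that knows the conditional law of future demand, but not when it will learn more, has regret ratio $\Omega((\log T)^{1/4})$. This holds even with one unit and exponential demand (Proposition 1).

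Some nesting of simulations is therefore needed, and the difficulty is its cost. A bid price is an average over future sales trajectories, and every sale on a trajectory depends on another bid price. We prove that one extra unit moves the bid price at inventory $x$ by less than $2/x$. As a result, a block of order $x$ sales can be simulated with a constant number of accurate bid prices and many cheap, rough ones. The recursion then has logarithmic depth, and its cost grows by a constant factor per level.

The exponent $A$ is large, so this is a complexity result and we report no numerical experiments. Assumption 1 excludes finite price menus and finitely many fare classes.

### 1.2. Relevant Literature

**Revenue management.** With independent demands, re-solving heuristics have logarithmic loss against the fluid bound [10] and constant loss against the optimal policy [18], under regularity conditions. For a family of stochastic market-size processes, Chen and Farias [4] guarantee a fraction 0.342 of the optimal revenue. Jiang [11] and Li et al. [14] give constant-factor or asymptotic guarantees for networks with particular forms of dependence.

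**Planning with a simulator.** Sparse sampling [12] costs an exponential in the horizon. Chen and Goldberg [5] solve optimal stopping to error $\epsilon$ at a cost exponential in a power of $1/\epsilon$; see also [1]. The closest results are those of Cetin et al. [3] and Zhang and Jaillet [20]. They treat much more general allocation problems and need no analogue of Assumption 1. The guarantee in [3] is an error of $\epsilon T$ at cost $\exp(\mathrm{poly}(1/\epsilon))$, so a fixed total error still costs an exponential in $T$. We know of no earlier polynomial bound for a fixed total error in multi-unit pricing with arbitrary correlation.

**Other related work.** Lemma 2 adapts multilevel Monte Carlo [7] and multilevel Picard iteration [9]. These have been applied to discounted Bellman equations [2] and to nested expectations of fixed depth [17]. Lemma 1 combines adaptive refinement near a threshold [8] with randomized telescoping sums [16]. We also use thinning [13], and Proposition 2 is a discrete analogue of Oleinik's estimate for conservation laws [15]. Our contribution is to write the undiscounted pricing problem as two contractions to which these tools apply at polynomial cost.

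### 1.3. Organization

We state the model in §2 and the properties of bid prices in §3. We construct and analyze the policy in §4, treat overbooking in §5, and conclude in §6. The propositions are proved in the Appendix.

## 2. Pricing Problem Formulation

At the start of period $t$ the firm observes an information set $f_t$, which contains the earlier ones. We write $\mathbb E_t$ for expectation given $f_t$, with $f_0$ trivial. The firm then picks an action $p$, such as a price or a vector of prices. It sells one unit with probability $d_t(p)$ and earns expected revenue $R_t(p)$. Both functions are determined by $f_t$.

As in [19], the information process is exogenous. Given $f_t$ and the action, the outcome of period $t$ is independent of earlier outcomes and of future information. Sales stop when the stock runs out, and leftover units are worthless. We may assume $1\le M\le T$.

For a unit cost $b\ge0$, let $p_t(b)$ attain
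$$\psi_t(b)=\max_p\{R_t(p)-b\,d_t(p)\},\qquad\text{and let } q_t(b)=d_t(p_t(b)).$$

**Assumption 1.** *There is a constant $\kappa\ge1$ such that, for every $f_t$, either $\psi_t\equiv q_t\equiv0$, or $q_t>0$, $\psi_t(\infty)=0$, and*
$$b'-b\;\le\;\log q_t(b)-\log q_t(b')\;\le\;\kappa(b'-b)\qquad(0\le b\le b').$$

The constant 1 on the left only fixes the unit of money. By the envelope theorem,
$$\psi_t(b)=\int_b^\infty q_t(u)\,du,\qquad q_t(b)/\kappa\le\psi_t(b)\le q_t(b)\le 1. \tag{1}$$

**Example 1.** Let the arrival probability $\Lambda_t\in[0,1]$ be any function of $f_t$. The other parameters below may also depend on $f_t$.

(a) For $d_t(p)=\Lambda_te^{-\alpha_tp}$ with $\alpha_t\in[1,\kappa]$, we have $q_t(b)=\Lambda_te^{-1-\alpha_tb}$.

(b) For multinomial logit demand with price sensitivity $\alpha_t$, we have $(\log q_t)'=-\alpha_t(1-q_t/\Lambda_t)^2$. After rescaling money, Assumption 1 holds if $\alpha_t$ lies in a fixed positive range and the total attraction of the products is bounded above.

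(c) Consider admission control with a continuum of classes, where the offered fare has hazard rate in $[1,\kappa]$ and carries no information about the future. The action is a threshold, and $q_t(b)$ is the probability of an offer above $b$.

A *step* is a real arithmetic operation, a uniform random draw, an evaluation of $p_t$, $q_t$ or $\psi_t$, or a simulator call. Given $f_t$, the simulator returns an independent continuation $(f_{t+1},\dots,f_T)$.

### 2.1. Dynamic Programming Formulation

Let $V_t(x)$ be the optimal expected revenue in periods $t+1,\dots,T$, given $f_t$ and $x$ units. Define the *bid price* $b_t(x)=V_t(x)-V_t(x-1)$ for $x\ge1$, and set $b_t(0)=\infty$. Then $V_T\equiv0$, $V_t(0)=0$, and for $x\ge1$,
$$V_{t-1}(x)=\mathbb E_{t-1}\big[V_t(x)+\psi_t(b_t(x))\big], \tag{2}$$
$$b_{t-1}(x)=\mathbb E_{t-1}\big[b_t(x)+\psi_t(b_t(x))-\psi_t(b_t(x-1))\big]. \tag{3}$$
The optimal policy $\pi^o$ takes action $p_t(b_t(x))$ and earns $V^*=V_0(M)$.

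### 2.2. Regret-Based Performance Measure

The regret $\mathcal R(\pi)$ is the revenue of a clairvoyant minus that of $\pi$. The regret ratio is $\mathbb E[\mathcal R(\pi)]/\mathbb E[\mathcal R(\pi^o)]$.

In the *posted-price model*, a customer buys when her valuation is at least the price. Given $f_T$, valuations are independent, and the law of each is determined by its $f_t$. The *full clairvoyant* knows all realizations in advance, as in [19], and can charge each customer her valuation. The *market clairvoyant* knows only $f_T$.

Call a policy *forecast-based* if it uses only the demand curves seen so far, its own actions and sales, and the current and past conditional laws of the future demand curves. Regret-parity is a rule of this kind.

**Proposition 1.** *For arbitrarily large $T$, there are two posted-price instances with $M=1$ and $\kappa=1$ such that every forecast-based policy has regret ratio $\Omega((\log T)^{1/4})$ on one of them. This holds for either clairvoyant.*

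## 3. Bid-Price-Based Reformulation

### 3.1. Sensitivity to Inventory

The bid price varies slowly with inventory, whatever the information process.

**Proposition 2.** *For $x\ge1$, we have $0\le b_t(x)\le T$ and $0\le b_t(x)-b_t(x+1)\le 2/(x+1)$.*

### 3.2. A One-Unit Proxy

For $s\in(0,1]$, let $\beta_t(s)$ be the value of one unit in a market thinned by the factor $s$:
$$\beta_T(s)=0,\qquad \beta_{t-1}(s)=\mathbb E_{t-1}\big[\beta_t(s)+s\,\psi_t(\beta_t(s))\big]. \tag{4}$$

**Proposition 3.** *(a) $|b_t(x)-\beta_t(1/x)|\le2$. (b) $0\le\beta_t(s)\le sT$, and for $s\le1/2$ we have $0\le\beta_t(2s)-\beta_t(s)\le\log2$.*

By part (a), the proxy determines each sale probability up to a constant factor. By part (b), the proxy can be reached from a nearly empty market in $O(\log T)$ bounded moves.

## 4. Approximation Algorithm: Multilevel Bid-Price Policy

### 4.1. Policy Description

In period $t$, with $x\ge1$ units left, the policy $\hat\pi$ computes an estimate $\hat b$ of $b_t(x)$ and takes action $p_t(\hat b)$. The estimate comes from Lemma 4, with accuracy $\zeta=\delta/(\kappa T)$ and fresh randomness.

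Below, $\|\cdot\|$ is the $L^2$ norm. The constants $C$ and $A$ may change from line to line. They never depend on $T$, $M$, the accuracy or the information process.

### 4.2. Two Simulation Lemmas

The first lemma flips a coin of unknown bias while seldom using an accurate estimate of that bias.

**Lemma 1.** *Let $a\in[0,1]$, $\theta\in(0,1)$ and $\epsilon_i=\epsilon_0\theta^i$. Suppose that at each level $i\le j$ we can draw independent estimates $\hat a_i$ with $\|\hat a_i-a\|\le\epsilon_i$. Let $U$ be an independent uniform variable on $[0,1]$, and let $I=\mathbb 1(U<a)$. The following hold with $C$ depending only on $\theta$.*

*(a) We can compute $I_j$, equal to $\mathbb 1(U<\hat a_i)$ for some $i\le j$, with $\mathbb P(I_j\ne I)\le C\epsilon_j$. Level $i\ge1$ is drawn at most $C^{j-i+1}\epsilon_j$ times in expectation.*

*(b) For every $n\ge1$, we can compute an integer $J$ with*
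$$|\mathbb EJ-a|\le C\epsilon_j,\qquad \mathbb E(J-I)^2\le C(\epsilon_j+n\epsilon_j^2).$$
*Level $i\ge1$ is drawn at most $C^{j-i+1}\min\{\epsilon_j,1/n\}$ times in expectation.*

*Proof.* (a) Draw $\hat a_0,\hat a_1,\dots$ in turn. Stop at the first $i$ with $|U-\hat a_i|>\epsilon_i^3/\epsilon_j^2$, or at $i=j$, and return $\mathbb 1(U<\hat a_i)$.

An error at $i<j$ requires that $U$ lie between $a$ and $\hat a_i$ and that $|\hat a_i-a|>\epsilon_i^3/\epsilon_j^2$. Its probability is at most
$$\mathbb E(\hat a_i-a)^2\cdot\epsilon_j^2/\epsilon_i^3\le\epsilon_j\theta^{j-i}.$$
An error at $j$ has probability at most $\epsilon_j$. The total is at most $\epsilon_j/(1-\theta)$. Level $i\ge1$ is reached with probability at most $2\epsilon_{i-1}^3/\epsilon_j^2=2\epsilon_j\theta^{-3(j-i+1)}$.

(b) Let $I_0,\dots,I_j$ be the tests of part (a), all using the same $U$. Let $N_l=\lceil n\epsilon_j\theta^{2(j-l)}\rceil$, and let $\xi_l$ be independent Bernoulli variables with means $1/N_l$. Set
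$$J=I_0+\sum_{l=1}^jN_l\,\xi_l\,(I_l-I_{l-1}),$$
and run only the tests that this sum requires. Given $U$ and all the $I_l$, the mean of $J$ is $I_j$. Its conditional variance has expectation
$$\sum_l(N_l-1)\,\mathbb P(I_l\ne I_{l-1})\le C\sum_ln\epsilon_j\theta^{2(j-l)}\epsilon_l\le Cn\epsilon_j^2.$$
This gives both moment bounds.

For $l\ge1$, test $I_l$ is run with probability at most $2/N_l\le2\theta^{-2(j-l)}\min\{1,1/(n\epsilon_j)\}$. It therefore contributes at most $4\theta^{-3(j-i+1)}\min\{\epsilon_j,1/n\}$ expected draws at level $i$. Summing over $i\le l\le j$ completes the proof. **Q.E.D.**

For the second lemma, consider unknown numbers $u(z)\in[0,T]$ indexed by states $z$, with known weights $w(z)\ge1$. Fix $\gamma\in(0,1)$ and put
$$\theta=1-\gamma/4,\qquad \eta_j(z)=T\,w(z)\,\theta^j.$$
A *level-$j$ estimator* is a randomized procedure that estimates each $u(z)$ with $L^2$ error at most $\eta_j(z)$. Every call uses fresh randomness. Level 0 returns zero.

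Suppose that each state has an integer $n\ge1$ and a representation $u(z)=\mathbb E\,g(Y)$ with $|g|\le CT$. Here the *outcome* $Y$ is a function of a random *scenario*. Both $g$ and $Y$ may depend on the unknown numbers.

**Lemma 2.** *Suppose that, from any estimators of levels $0,\dots,j$, we can build an approximation $Y_j$ of $Y$ on the same scenario, and a randomized approximation $g_j$ of $g$. With $\eta=\eta_j(z)$, suppose that they satisfy the following.*

1. *$\|g_j(y)-g(y)\|\le C\eta$ for every outcome $y$.*
2. *$\mathbb P(Y_j\ne Y)\le Cn\eta$ and $\|g(Y_j)-g(Y)\|^2\le C(\eta^2+\eta/n)$.*
3. *$|\mathbb E\,g_j(Y_j)-u(z)|\le(1-\gamma/2)\eta$.*
4. *Evaluating $g_j$ makes at most $C$ calls, all to level $j$. Computing $Y_j$ makes at most $C^{j-i+1}\min\{1,n\eta\}$ expected calls to level $i$, for $1\le i\le j$. All other work, including drawing the scenario, takes at most $C^{j+1}P$ steps, where $P\ge1$.*

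*Then for every $j$ there is a level-$j$ estimator that takes at most $A^jP$ expected steps, where $A$ depends only on $C$ and $\gamma$.*

*Proof.* Suppose that levels $0,\dots,j$ have been built. Let $m_i=\mathbb E\,g_i(Y_i)$ and $m_{-1}=0$. For each $i\le j$ we construct a variable $D_i$ with mean $m_i-m_{i-1}$ and variance at most $C\eta_i^2$.

Since $\eta_0\ge T$, we may take $D_0=g_0(Y_0)$. For $i\ge1$, let $N=\lceil1/(n\eta_i)\rceil$. On each of $N$ independent scenarios, compute $Y_i$ and $Y_{i-1}$. Record $g_i(Y_i)-g_i(Y_{i-1})$ if they differ. Otherwise record zero without evaluating $g_i$. Let $D_i$ be the average of these records, plus $g_i(Y_{i-1})-g_{i-1}(Y_{i-1})$ computed on one more scenario.

The mean of $D_i$ is as claimed. By conditions 1 and 2, its variance is at most
$$C(\eta_i^2+\eta_i/n)/N+C\eta_i^2\le C\eta_i^2.$$
We have $N\min\{1,n\eta_i\}\le2$. So by conditions 2 and 4, $D_i$ makes at most $C^{i-l+1}$ expected calls to level $l\ge1$. Since $N\le1+\theta^{-i}$, its other work is at most $C^{i+1}P$.

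Define the level-$(j+1)$ estimator as the sum, over $i\le j$, of the average of $\lceil C_1(2/\theta^2)^{j-i}\rceil$ independent copies of $D_i$. Its mean is $m_j$ and its variance is at most $(2C/C_1)\eta_j^2$. By condition 3, its mean squared error is at most $\theta^2\eta_j^2=\eta_{j+1}^2$ once the constant $C_1$ is large enough.

Let $c_j$ bound the expected cost of level $j$ over all states, with $c_0=P$. The counts above give $c_{j+1}\le\sum_{l\le j}B^{j-l+1}c_l$ for a constant $B$. By induction, $c_j\le(2B)^jP$. **Q.E.D.**

If $w$ and $P$ are polynomial in $T$, error $\zeta$ is reached at level $O(\log(2T/\zeta))$. Its expected cost is then polynomial in $T/\zeta$.

### 4.3. Performance Analysis

We first compute the proxy, by doubling the market repeatedly. From here on, constants depend only on $\kappa$.

**Lemma 3.** *For every $f_t$, $s\in(0,1]$ and $\rho\in(0,1)$, we can estimate $\beta_t(s)$ to within $1$, with failure probability at most $\rho$, in at most $(2T/\rho)^A$ steps.*

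*Proof.* Let $K=\lceil\log_2(2T)\rceil$. For $0\le k\le K$, put $s_k=2^{k-K}s$ and $\beta^k_t=\beta_t(s_k)$. Put $s_{-1}=0$ and $\beta^{-1}_t=0$. By Proposition 3(b), $h^k_t=\beta^k_t-\beta^{k-1}_t$ lies in $[0,\log2]$.

We apply Lemma 2 to the states $(k,f_t)$, with $u=\beta^k_t$, $n=1$, $\gamma=2^{-\kappa}$ and $w=L^k$. The constant $L\ge2/\gamma$ is chosen below.

*Representation.* Simulate a continuation of $f_t$. Given the continuation, select each date $v>t$ independently with probability $\lambda_v=s_kq_v(\beta^{k-1}_v)$. Let $\tau$ be the first selected date, with $\tau=\infty$ if there is none. The outcome $Y$ is $\tau$ together with $f_\tau$. When $q_v\not\equiv0$, define
$$G_v(a,h)=h+\frac{s_k\psi_v(a+h)-s_{k-1}\psi_v(a)}{s_k\,q_v(a)}\qquad(a\ge0,\ 0\le h\le\log2).$$
Subtracting two copies of (4) gives
$$h^k_{v-1}=\mathbb E_{v-1}\big[\lambda_vG_v(\beta^{k-1}_v,h^k_v)+(1-\lambda_v)h^k_v\big],$$
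where the first term is zero if $\lambda_v=0$. Iterating, we get $\beta^k_t=\mathbb E\,g(Y)$ with
$$g(Y)=\beta^{k-1}_t+\mathbb 1(\tau\le T)\,G_\tau(\beta^{k-1}_\tau,h^k_\tau).$$

*Approximating $g$.* By (1) and Assumption 1, $|G_v|\le2$ and $G_v$ is $(\kappa+1)$-Lipschitz in $a$. Also,
$$\partial_hG_v=1-q_v(a+h)/q_v(a)\in[0,1-\gamma].$$
Form $g_j$ from level-$j$ estimates of $\beta^{k-1}_t$, $\beta^{k-1}_\tau$ and $\beta^k_\tau$, projecting the arguments of $G_\tau$ onto their ranges. Then
$$\|g_j(y)-g(y)\|\le(1-\gamma)\eta+(\kappa+3)\eta/L. \tag{5}$$

*Approximating $Y$.* Factor the selection probability as
$$\lambda_v=s_kq_v(0)\prod_{l=0}^{k-1}r_{v,l},\qquad r_{v,l}=\frac{q_v(\beta^l_v)}{q_v(\beta^{l-1}_v)}\in[\gamma,1].$$
The scenario contains one independent uniform variable for each factor. A date is selected when every uniform is below its factor. We scan the dates in order. At each date we test the factors in order and move on at the first failure.

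The factor $s_kq_v(0)$ is known. Level-$i$ estimates of $\beta^l_v$ and $\beta^{l-1}_v$, projected onto $[0,\infty)$, give an estimate of $r_{v,l}$, which we project onto $[\gamma,1]$. Its error is at most $2\kappa L^{l-k}\eta_i$. Let $Y_j$ be the result of the scan when each such test is made by Lemma 1(a).

An approximate test passes whenever its uniform is below $\gamma$. Thus, each time the scan reaches factor $l$, it ends at that date with conditional probability at least $\gamma^{k-l}$. Factor $l$ is therefore tested at most $\gamma^{l-k}$ times in expectation. Moreover, $Y_j=Y$ unless some test errs. Since $\sum_{l<k}(\gamma L)^{l-k}\le2/(\gamma L)$, we obtain
$$\mathbb P(Y_j\ne Y)\le C\eta/L, \tag{6}$$
and at most $C^{j-i+1}\eta/L$ expected calls to level $i$. Here $C$ does not depend on $L$.

If $\eta>L$, we skip the scan and return $\tau=\infty$. Then (6) holds trivially and no calls are made. Conditions 1, 2 and 4 follow in both cases, with $P$ polynomial in $T$. By (5), (6) and $|G_v|\le2$, the bias is at most $(1-\gamma+C/L)\eta$. A large constant $L$ gives condition 3.

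The weights are at most $L^K$, which is polynomial in $T$. Choose a level with error at most $\sqrt{\rho/2}$, and abort after $2/\rho$ times its expected-cost bound. The inequalities of Chebyshev and Markov complete the proof. **Q.E.D.**

We now compute the bid price at any inventory level.

**Lemma 4.** *For every $f_t$, $1\le x\le M$ and $\zeta\in(0,1)$, we can compute $\hat b\in[0,T]$ with $\mathbb E|\hat b-b_t(x)|\le\zeta$ in at most $(2T/\zeta)^A$ steps.*

*Proof.* Suppose for now that a randomized oracle returns any $\beta_v(s)$ to within 1, in one step and without failure. It uses only $f_v$ and fresh randomness.

We apply Lemma 2 to the states $(x,f_t)$, with $u=b_t(x)$, $\gamma=e^{-8\kappa}$ and $w=x^\nu$. Let $\alpha\in(0,1/4]$ be a small constant, fixed below. Let $x_0=\lceil6/(\gamma\alpha)\rceil$, and choose $\nu\ge x_0$ with $(1-1/x_0)^\nu\le\gamma/2$.

*Opportunities.* Simulate a continuation of $f_t$. At each date $v>t$, subtract 3 from the oracle's estimate of $\beta_v(1/x)$, and let $\ell_v$ be the positive part. By Proposition 3(a), $\ell_v\le b_v(x)\le\ell_v+6$. By Proposition 2, all integers $y,y'\in[x/2,x]$ then satisfy
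$$b_v(y)\in[\ell_v,\ell_v+8],\qquad|b_v(y)-b_v(y')|\le4|y-y'|/x. \tag{7}$$
Mark date $v$ as an *opportunity* with probability $\lambda_v=q_v(\ell_v)$, using an independent coin. At an opportunity, the function $q_v/\lambda_v$ is $\kappa$-Lipschitz on $[\ell_v,\ell_v+8]$ and takes values in $[\gamma,1]$ there.

**Case 1: $x\le x_0$.** Let $\tau$ be the first opportunity. Iterating (3) as in the proof of Lemma 3 gives $b_t(x)=\mathbb E\,g(Y)$, where $Y=(\tau,f_\tau,\ell_\tau)$ and
$$g(Y)=\mathbb 1(\tau\le T)\left[b_\tau(x)+\frac{\psi_\tau(b_\tau(x))-\psi_\tau(b_\tau(x-1))}{\lambda_\tau}\right].$$
Take $n=1$ and $Y_j=Y$. To form $g_j$, estimate $b_\tau(x)$ and project onto $[\ell_\tau,\ell_\tau+8]$. If $x\ge2$, also estimate $b_\tau(x-1)$ and project onto $[\ell_\tau,\infty)$. The bracket is $(1-\gamma)$-Lipschitz in the first of these and 1-Lipschitz in the second. The error is therefore at most
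$$(1-\gamma)\eta+(1-1/x)^\nu\eta\le(1-\gamma/2)\eta,$$
and all four conditions hold.

**Case 2: $x>x_0$.** Let $n=\lfloor\alpha x\rfloor$, so that $n\ge\alpha x/2$ and $x-n-1\ge x/2$.

*Representation.* For an opportunity $v$ and an integer $y\in[x-n,x]$, put
$$a_v(y)=\frac1{\lambda_v}\int_0^1q_v\big((1-r)\,b_v(y)+r\,b_v(y-1)\big)\,dr\in[\gamma,1].$$
The integral is a difference quotient of $-\psi_v$, or a value of $q_v$ if the two bid prices coincide. By (7), $a_v$ is $(4\kappa/x)$-Lipschitz in $y$.

Add independent uniforms $U_1,\dots,U_n$ to the scenario, and start a counter $X$ at $x$. At the $k$th opportunity, say date $v$, lower $X$ by one if $U_k<a_v(X)$. Stop at the $n$th opportunity, $\sigma$, or at the end of the horizon. We have
$$\lambda_va_v(y)\,\big(b_v(y-1)-b_v(y)\big)=\psi_v(b_v(y))-\psi_v(b_v(y-1)).$$
So by (3), the bid price evaluated at the counter is a martingale until we stop. Hence $b_t(x)=\mathbb E\,g(Y)$, where $Y=(\sigma,f_\sigma,X)$ and $g(Y)=b_\sigma(X)$. If there are fewer than $n$ opportunities, both $Y$ and $Y_j$ are a null outcome, on which $g=g_j=0$.

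*Approximations.* Let $g_j$ be the level-$j$ estimate of the bid price at the outcome. The outcome has inventory at most $x$, so condition 1 holds.

Level-$i$ estimates of $b_v(y)$ and $b_v(y-1)$, projected onto $[\ell_v,\ell_v+8]$, give an estimate of $a_v(y)$ with error at most $\kappa\eta_i$. Start a second counter $\hat X$ at $x$. At the $k$th opportunity, let $y$ be the projection of $\hat X$ onto $[x-n,x]$. Subtract from $\hat X$ the integer $J$ of Lemma 1(b), computed for $a_v(y)$ with the uniform $U_k$.

Let $S$ be the number of $k\le n$ with $U_k<\gamma$. The final value of $X$ lies in $[x-n,x-S]$. Let $\bar X$ be the projection of the final $\hat X$ onto this interval, and put $Y_j=(\sigma,f_\sigma,\bar X)$. Lemma 1(b) is used $n$ times, so condition 4 holds.

*Error of the counter.* Condition on the continuation, the $\ell_v$ and the opportunities. Let $\Delta_k=\hat X-X$ after $k$ opportunities. The next increment is
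$$Z=\big[\mathbb 1(U<a_v(X))-\mathbb 1(U<a_v(y))\big]+\big[\mathbb 1(U<a_v(y))-J\big],$$
where $U=U_{k+1}$ and $|y-X|\le|\Delta_k|$. Given the past, Lemma 1(b) yields
$$|\mathbb EZ|\le\frac{4\kappa}{x}|\Delta_k|+C\eta,\qquad\mathbb EZ^2\le\frac{8\kappa}{x}|\Delta_k|+C(\eta+n\eta^2).$$
Since $\Delta_k$ is an integer, $|\Delta_k|\le\Delta_k^2$. Also $2C\eta|\Delta_k|\le\Delta_k^2/n+C^2n\eta^2$, and $n\le x$. Therefore
$$\mathbb E\Delta_{k+1}^2\le\Big(1+\frac{16\kappa+1}{n}\Big)\mathbb E\Delta_k^2+C(\eta+n\eta^2).$$
Iterating from $\Delta_0=0$ gives
$$\mathbb E\Delta_n^2\le C(n\eta+n^2\eta^2),\qquad\mathbb E|\Delta_n|\le\min\{\mathbb E\Delta_n^2,\|\Delta_n\|\}\le C_2\,n\eta. \tag{8}$$
The constant $C_2$ does not depend on $\alpha$ or $\nu$. Since $|\bar X-X|\le|\Delta_n|$, condition 2 follows from (7) and (8).

*Contraction.* By (7) and (8), $\mathbb E|g(Y_j)-g(Y)|\le4C_2\alpha\eta$. Fix $\alpha$ so that this is at most $\eta/4$.

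At a non-null outcome $Y_j$, the error of $g_j$ is at most $(\bar X/x)^\nu\eta\le e^{-\nu S/x}\eta$. Since $S$ is binomial,
$$\mathbb E\,e^{-\nu S/x}=\big(1-\gamma(1-e^{-\nu/x})\big)^n\le\exp\Big(-\frac{\gamma\alpha}{4}\min\{x,\nu\}\Big)\le\frac14 .$$
The total bias is at most $\eta/2$, which gives condition 3.

*Removing the oracle.* The weights are at most $T^\nu$. Lemma 2 thus gives an estimator with error at most $\zeta/3$ and expected cost at most $Q$, a polynomial in $T/\zeta$. The bound $Q$ is the same for every oracle of the kind assumed. Abort and return zero after $Q'=3TQ/\zeta$ steps, and project the output onto $[0,T]$.

Now replace the oracle by the procedure of Lemma 3, with $\rho=\zeta/(3TQ')$. Couple this run with one in which every failed answer is replaced by the true value, which is a valid oracle. The runs differ with probability at most $\zeta/(3T)$. The second run aborts with probability at most $\zeta/(3T)$. Each event adds at most $\zeta/3$ to the expected error. **Q.E.D.**

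Accurate bid prices now give the main result.

**Theorem 1.** *Under Assumption 1, there is a constant $A$, depending only on $\kappa$, with the following properties for every exogenous information process and every inventory $M\le T$.*

*(a) For $\delta\in(0,1)$, the policy $\hat\pi$ takes at most $(2T/\delta)^A$ steps, and its expected revenue is at least $V^*-\delta\min\{1,V^*\}$. In particular, for either clairvoyant,*
$$\mathbb E[\mathcal R(\hat\pi)]\le\mathbb E[\mathcal R(\pi^o)]+\delta.$$

*(b) In the posted-price model with the full clairvoyant, for $\epsilon\in(0,1)$ and a suitable $\delta$, the policy takes at most $(2T/\epsilon)^A$ steps and satisfies*
$$\mathbb E[\mathcal R(\hat\pi)]\le(1+\epsilon)\,\mathbb E[\mathcal R(\pi^o)].$$

*Proof.* (a) The step count follows from Lemma 4. Telescoping (2) along the trajectory of $\hat\pi$ shows that its shortfall from $V^*$ is the expected sum of its one-period losses. In a period with true bid price $b$ and estimate $\hat b$, the loss is
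$$\psi_t(b)-\big[\psi_t(\hat b)+(\hat b-b)q_t(\hat b)\big]=\int_{\hat b}^b\big(q_t(\hat b)-q_t(r)\big)\,dr\le q_t(0)\,|b-\hat b|. \tag{9}$$
The shortfall is therefore at most $\zeta\sum_t\mathbb E\,q_t(0)$.

The map $b\mapsto b+\psi_t(b)$ is nondecreasing, so (2) gives $V^*\ge\mathbb EV_{t-1}(1)\ge\mathbb E\psi_t(0)$. By (1), $\mathbb E\,q_t(0)\le\min\{1,\kappa V^*\}$. Since $\zeta=\delta/(\kappa T)$, part (a) follows.

(b) The full clairvoyant can sell to the customers who buy under $\pi^o$ and charge their valuations. So $\mathbb E[\mathcal R(\pi^o)]$ is at least the expected consumer surplus under $\pi^o$.

Consider a period with bid price $b$ and $q_t(b)>0$. The optimal price is $p=b+\psi_t(b)/q_t(b)\le b+1$, so the expected revenue is at most $(T+1)q_t(b)$. By Markov's inequality, the expected surplus is at least
$$\max_{p'}\,(p'-p)\,d_t(p')=\psi_t(p)\ge e^{-\kappa}q_t(b)/\kappa.$$
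Summing over periods gives $V^*\le\kappa e^\kappa(T+1)\,\mathbb E[\mathcal R(\pi^o)]$. Apply part (a) with $\delta=\epsilon/(\kappa e^\kappa(T+1))$. **Q.E.D.**

## 5. Extension with Overbooking

Suppose that the firm may keep selling after a stock-out, at a penalty $c>0$ per unit. Then $V_t(0)=\mathbb E_t\sum_{v>t}\psi_v(c)$, and (2) and (3) hold with $b_t(0)=c$.

Only unit costs in $[0,c]$ now matter, so more demand curves qualify. For example, linear demand $d_t(p)=\Lambda_t(1-p/\bar p_t)^+$ has $(\log q_t)'(b)=-1/(\bar p_t-b)$. It qualifies, after rescaling money, if the random choke price $\bar p_t$ lies in a fixed compact subset of $(c,\infty)$.

**Theorem 2.** *Suppose that for every $f_t$, the function $q_t$ either vanishes on $[0,c]$ or is positive and satisfies the inequalities of Assumption 1 on $[0,c]$. Then there is a policy for the overbooking model whose expected revenue is within $\delta$ of optimal. It takes at most $(2T/\delta)^A$ steps, where $A$ depends only on $\kappa$ and $c$.*

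*Proof.* The expression inside (3) lies between $b_t(x)$ and $b_t(x-1)$, so all bid prices lie in $[0,c]$. The proof of Proposition 2 uses $q_t$ only between bid prices and remains valid.

In Lemma 4, take $\ell_v=0$ and $\gamma=e^{-\kappa c}$, and replace both $[\ell_v,\ell_v+8]$ and $[\ell_v,\infty)$ by $[0,c]$. No oracle is needed, and the two cases are otherwise unchanged. Project the final estimate onto $[0,c]$, and use action $p_t(c)$ after a stock-out. By (9), the total loss is at most $T\zeta\le\delta$. **Q.E.D.**

## 6. Conclusion

For demand curves of exponential type, arbitrary exogenous correlation does not make single-resource pricing intractable. A conditional simulator suffices to approach the optimal revenue, and hence the optimal regret, in fully polynomial time. Forecasts of demand alone do not suffice even for a constant regret ratio.

Our argument leaves three questions. It does not cover kinked curves, such as those of finitely many fare classes, or a choke price without overbooking. It uses Proposition 2, for which we have no network analogue. Finally, its exponent would have to be reduced greatly before the policy could be used in practice.

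## Appendix: Omitted Technical Proofs

*Proof of Proposition 1.* Let $m$ be large, and let $d_t(p)=\Lambda_te^{-p}$, so that $\psi_t(b)=\Lambda_te^{-1-b}$. The horizon has three blocks of lengths $\lceil e^{z_i}\rceil$, where
$$z_1=m^4-m,\qquad z_2=m^4-m^2,\qquad z_3=m^4.$$
We have $\Lambda_t=1$ throughout, except that with probability $m^{-2}$ the whole third block has $\Lambda_t=0$. In the *early* instance, the firm learns whether this happens at the start of block 2. In the *late* instance, it learns at the start of block 3.

Summing $\psi_t(z_i)$ over block $i$ shows that any policy earns at most $z_i\,\mathbb P(\text{sale in block }i)+1$ there. Conversely, let $v_k$ be the value of one unit with $k$ active periods. Then $v_{k+1}=v_k+e^{-1-v_k}$, so $e^{v_{k+1}}\ge e^{v_k}+1/e$. An active block $i$ is therefore worth at least $z_i-1$.

Either clairvoyant earns at least $m^4-2$, by using block 3 if it is active and block 1 otherwise. It earns at most the largest valuation, whose mean is at most $m^4+Te^{-m^4}\le m^4+6$.

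In the early instance, the firm can use block 3 if it is active and block 2 otherwise. This earns at least $m^4-2$, so the optimal regret is $O(1)$. In the late instance, using block 1 shows that the optimal regret is $O(m)$.

The forecasts in the two instances agree throughout block 1. So a forecast-based policy sells in block 1 with the same probability $\rho$ in both. In the early instance it earns at most $m^4-\rho m+3$. In the late instance, reaching block 3 with the unit is independent of whether that block is active. Since $(1-m^{-2})z_3=z_2$, the policy then earns at most $m^4-(1-\rho)m^2+3$.

Either $\rho\ge1/2$ or $1-\rho\ge1/2$, so one of the two regret ratios is $\Omega(m)$. Finally, $\log T=m^4+O(1)$. **Q.E.D.**

*Proof of Proposition 2.* We use backward induction from $b_T(x)=0$. The expression inside (3) equals
$$b_t(x)+\int_{b_t(x)}^{b_t(x-1)}q_t(r)\,dr.$$
It is nondecreasing in both bid prices because $0\le q_t\le1$, and it lies in $[b_t(x),b_t(x)+1]$. Hence $b_t(x)$ is nonincreasing in $x$ and lies in $[0,T-t]$.

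Put $D(x)=b_t(x)-b_t(x+1)$ and $q=q_t(b_t(x))$. Then $b_{t-1}(x)-b_{t-1}(x+1)$ is the conditional expectation of
$$D(x)-\int_{b_t(x+1)}^{b_t(x)}q_t+\int_{b_t(x)}^{b_t(x-1)}q_t\;\le\;(1-q)D(x)+q\big(1-e^{-D(x-1)}\big).$$
Here we used $q_t\ge q$ in the first integral and $q_t(b_t(x)+r)\le qe^{-r}$ in the second.

By induction, $D(x)\le2/(x+1)$. It remains to show that $1-e^{-D(x-1)}\le2/(x+1)$. This is trivial for $x=1$. For $x\ge2$, it follows from $D(x-1)\le2/x$ and the inequality $1-e^{-r}\le2r/(2+r)$. **Q.E.D.**

*Proof of Proposition 3.* Throughout, we use backward induction and the fact that $b\mapsto b+s\psi_t(b)$ is nondecreasing for $s\le1$.

(a) Let $s=1/x$ and $W_t=V_t(x)/x$. By Proposition 2,
$$W_t-b_t(x)=\frac1x\sum_{y=1}^{x-1}y\,\big(b_t(y)-b_t(y+1)\big)\in[0,2].$$
By (2), $W_{t-1}=\mathbb E_{t-1}[W_t+s\psi_t(b_t(x))]$. With $W'_t=(W_t-2)^+$, we have
$$W_t+s\psi_t(W_t)\;\le\;W_t+s\psi_t(b_t(x))\;\le\;2+W'_t+s\psi_t(W'_t).$$
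Comparison with (4) gives $\beta_t(s)\le W_t\le\beta_t(s)+2$, and (a) follows.

(b) The bounds $0\le\beta_t(s)\le sT$ and $\beta_t(s)\le\beta_t(2s)$ follow from (4) and $0\le\psi_t\le1$. By Assumption 1 and (1), $2s\,\psi_t(b+\log2)\le s\,\psi_t(b)$. Hence the inequality $\beta_t(2s)\le\beta_t(s)+\log2$ passes from $t$ to $t-1$. **Q.E.D.**
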